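# A Sharp Inequality for Sufficient Cause Interactions Among Independent Causes, Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many causes, and which, must be present together in one mechanism when nothing is assumed about the direction of their effects. For independently assigned binary causes, we bound the marginal effects in terms of the overall risk and the causes that each sufficient cause requires to be present. Sufficient causes may overlap, vary between individuals, and require the absence of any number of other causes. We then consider continuous exposures that act through conditionally independent single-hit events. For one such exposure, the risks at finitely many positive doses can be approximated arbitrarily well by mechanisms needing at most $k$ hits if and only if $-\log(1-\text{risk})/\text{dose}^k$ is nonincreasing. The characterization extends to several exposures on a class of designs that includes all fixed-ratio designs. On these designs we obtain sharp lower bounds for the prevalence of larger mechanisms and for the risk attributable to them. Reimer's theorem on union-closed families is a special case of the inequality.

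## 1. Introduction

When risk climbs steeply with exposure, investigators often conclude that several events must combine to produce the outcome. In the sufficient-component cause framework (Rothman, 1976) this is a claim about mechanisms. VanderWeele and Robins (2006, 2008) showed that such claims can be tested even when effects are not monotonic. For two unconfounded binary causes with risks $p_{x_1x_2}$, the inequality $p_{11}-p_{10}-p_{01}>0$ forces both causes into one sufficient cause. They pointed out two limits of their theory: the causes must be binary, and the conditions are sufficient for interaction but not necessary.

Later work treated partial monotonicity (VanderWeele and Richardson, 2012), collections of response patterns (Ramsahai, 2013), exposures with three levels (VanderWeele, 2010) and dichotomized continuous exposures (VanderWeele et al., 2011; Berzuini and Dawid, 2013, 2016). These results ask whether named exposures interact. They do not determine what a dose-response relation implies about the number of events in a mechanism. Hit theory and multistage theory read that number from the slope of a logarithmic plot (Lea, 1946; Armitage and Doll, 1954), but they do so for specified mechanisms and in a low-risk approximation.

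In this paper we answer the question for arbitrary sufficient causes, provided the component events are independent within each individual and each needs at most one hit. Let $S(d)$ be the probability of avoiding the outcome at dose $d$. If no mechanism needs more than $k$ events to occur, then

$$S(d')\ \ge\ S(d)^{(d'/d)^k}\qquad (0<d\le d').$$

This holds at every level of risk, under any heterogeneity, and however many events can block a mechanism. Conversely, these inequalities exhaust the testable content of the hypothesis.

The closest mathematical results come from two other subjects. The satisfiability coding lemma of Paturi et al. (1999) bounds the sensitivity of Boolean formulas with short clauses (Traxler, 2009; Scheder and Tan, 2013). Those bounds count every component of a sufficient cause, including the causes that must be absent, so they give nothing when these are unlimited. Reimer's (2003) average set size theorem, translated into our terms, does allow unlimited absent causes. It concerns mechanisms with one present cause and prevalences equal to one half. Theorem 1 allows unlimited absent causes, arbitrary sets of present causes and arbitrary prevalences. To our knowledge it is new.

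Section 2 sets out the framework. Section 3 gives the inequality and its consequences for observed binary causes. Section 4 gives the necessary and sufficient conditions and sharp bounds for continuous exposures. Section 5 interprets the coefficients of familiar dose-response models, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Sufficient Causes and Their Active Components

Let $X_1,\dots,X_s$ be binary causes of a binary outcome $D$, and let $V=\{1,\dots,s\}$. For $T\subseteq V$, write $D_T(\omega)$ for the potential outcome of individual $\omega$ when the causes in $T$ are set to 1 and the others to 0. Logarithms are natural, $0\log0=0$, and $y_+=\max(y,0)$.

**Definition 1 (Sufficient Cause Representation).** A representation is a finite list of triples $(A_h,E_h,B_h)$, where $A_h$ is a binary function of $\omega$ and $E_h,B_h$ are disjoint subsets of $V$, such that for all $T$ and $\omega$,

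$$D_T(\omega)=\bigvee_h A_h(\omega)\,1(E_h\subseteq T,\ B_h\cap T=\emptyset).$$

Each triple is a sufficient cause. It is completed at $T$ for $\omega$ if its term equals 1.

This is the definition of VanderWeele and Robins (2006) in set notation. They show that a representation always exists and need not be unique. Our conditions apply to every representation, and hence to the one formed by the true mechanisms.

**Definition 2 (Active Set and Order).** The set $E_h$ is the active set of the $h$th sufficient cause, and $|E_h|$ is its order.

The order counts the causes that must be present together. The sets $B_h$ are never restricted in what follows. Monotonic effects would allow them all to be taken empty.

**Example 1.** Suppose that two particular lesions produce a tumor unless the cell receives a lethal lesion, or more than ten lesions in all. A condition that is preserved when causes are removed can be written as a disjunction of conjunctions of complements. This response therefore has a representation in which every sufficient cause has order 2, although each may involve thousands of causes.

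## 3. Sufficient Cause Interactions and Marginal Effects

Suppose that the causes are assigned independently of each other and of $\omega$, with $pr(X_i=1)=p_i\in(0,1)$. Under this assignment let

$$S=pr(D=0),\qquad \delta_i=pr(D=1\mid X_i=1)-pr(D=1\mid X_i=0).$$

In a study with independent, unconfounded causes, $\delta_i$ is a crude risk difference and no joint risks are needed. In other studies, $S$ and $\delta_i$ can be computed for any chosen $p$ by standardization, provided measured covariates control confounding and every exposure pattern occurs in each stratum.

**Theorem 1.** Suppose that the causes are assigned as above. Let $a_1,\dots,a_s\in[0,1]$ satisfy $\sum_{i\in E_h}a_i\le1$ for every sufficient cause in some representation. Then

$$\sum_{i=1}^s(1-p_i)\log\Big(1+\frac{a_ip_i}{1-p_i}\Big)\,\delta_i\ \le\ -S\log S. \tag{1}$$

If (1) fails with $a_i=1/k$, every representation contains a sufficient cause of order greater than $k$.

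**Remark 1.** The right side cannot be lowered for any $k$ or any $S\in(0,1)$. Take $N$ disjoint active sets of size $k$, with $A_h=1$, $B_h=\emptyset$, $a_i=1/k$ and $p_i=p$. If $p\to0$ and $Np^k\to H$, then $S\to e^{-H}$ and both sides tend to $He^{-H}$. For $k=1$ this example gives equality for every $p$ and $N$.

**Remark 2.** The inequality depends on cancellation between harmful and preventive effects. Let $D=1$ when exactly one cause is present, so that all orders are 1 and we may take $a_i=1$. Replace $\delta_i$ by the probability that switching on $X_i$ changes $D$ from 0 to 1. As $s\to\infty$ with $sp\to\lambda>0$, the left side then tends to $\lambda e^{-\lambda}$. This is the limit of $1-S$, and it exceeds the limit of $-S\log S$. Thus (1) cannot be obtained by bounding unsigned sensitivity.

**Remark 3.** Consider one individual, and let $\mathcal U=\{T:D_T=0\}$ be nonempty with average set size $\bar u$. If all orders are at most $k$, then (1) with $p_i=1/2$ and $a_i=1/k$ reads

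$$\bar u\ \ge\ \frac s2-\frac{\log(2^s/|\mathcal U|)}{2\log(1+1/k)}.$$

Any union-closed family $\mathcal U$ containing $\emptyset$ arises with $k=1$. Indeed, each $T\notin\mathcal U$ has an element $i$ that lies in no member of $\mathcal U$ contained in $T$, and we may use $E=\{i\}$ and $B=V\setminus T$. The display then gives $\bar u\ge\frac12\log_2|\mathcal U|$, which is Reimer's theorem.

The freedom to choose the weights also reveals which causes act together. Write $p_i=1-e^{-\lambda_i}$ and call $\lambda_i$ the intensity of $X_i$. When $0<S<1$, put

$$\varepsilon_i=\frac{\partial\log(-\log S)}{\partial\log\lambda_i}=\frac{\lambda_i(1-p_i)\delta_i}{-S\log S}.$$

**Theorem 2.** Suppose that the causes are assigned as above and $0<S<1$. For every representation there is a probability distribution on its sufficient causes under which $pr(i\in E_h)\ge\varepsilon_i$ for all $i$. Consequently:

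(i) some sufficient cause has order at least $\sum_i(\varepsilon_i)_+$;

(ii) if $\sum_{i\in J}\varepsilon_i>|J|-1$, some active set contains $J$.

Since (ii) holds in every representation, it gives a sufficient cause interaction among the causes in $J$ in the sense of VanderWeele and Robins. For rare causes of a rare outcome, $\varepsilon_i$ is approximately the population attributable fraction $p_i\delta_i/(1-S)$. Part (i) then reduces to Rothman's explanation of why such fractions can sum to more than one.

The inequality can also be integrated. Write $S[\lambda]$ for the value of $S$ at intensities $\lambda=(\lambda_1,\dots,\lambda_s)$.

**Theorem 3.** Let $0<\lambda_i\le\lambda_i'<\infty$ for all $i$, and let $r\ge1$. If $\prod_{i\in E_h}(\lambda_i'/\lambda_i)\le r$ for every sufficient cause in some representation, then $S[\lambda']\ge S[\lambda]^r$.

## 4. Sufficient Cause Interactions and Continuous Exposures

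Now let there be $m$ exposures, with doses $d=(d_1,\dots,d_m)\in(0,\infty)^m$. The binary causes are events, such as lesions, that the exposures bring about. They need not be observed, and their number is unknown. We suppose that doses are randomized or unconfounded, so that the probability $S(d)$ of avoiding the outcome is identified at the doses studied.

**Definition 3 (Hit Model).** A hit model consists of a population, finitely many binary causes, a representation, and an assignment of each cause $i$ to an exposure $e(i)$. The doses affect $D$ only through the causes. Given $\omega$ and $d$, the causes are independent with intensities $\lambda_i(\omega,d_{e(i)})\in(0,\infty)$. Each $\lambda_i(\omega,u)$ is nondecreasing in $u$, and $\lambda_i(\omega,u)/u$ is nonincreasing in $u$.

The standard case is $\lambda_i(\omega,u)=b_i(\omega)+w_i(\omega)u$ with $b_i,w_i\ge0$, in which $X_i$ records at least one hit from a Poisson source. The definition also permits saturation. The intensities and the variables $A_h$ may have any joint distribution. Mechanisms that require events in a particular sequence are covered by using one cause for each site and time period.

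**Definition 4 (Composition and Hypothesis).** The composition of a sufficient cause is the vector $\alpha$ in which $\alpha_j$ counts its active components from exposure $j$. A hypothesis is a finite nonempty set $\mathcal H$ of nonnegative integer vectors that is closed under decreasing coordinates. A hit model satisfies $\mathcal H$ if all its compositions belong to $\mathcal H$.

A design is a finite set $\Gamma$ of dose vectors. We call $S:\Gamma\to[0,1]$ *compatible* with $\mathcal H$ if it is a limit of survival probabilities of hit models satisfying $\mathcal H$. Limits are included because no test of $\mathcal H$ based on a fixed sample can have power above its level against them. For $d\le d'$ coordinatewise, put

$$r(d,d')=\max_{\alpha\in\mathcal H}\ \prod_{j=1}^m(d_j'/d_j)^{\alpha_j}.$$

**Definition 5 (Aligned Design).** The design $\Gamma$ is aligned with $\mathcal H$ if a single $\alpha\in\mathcal H$ attains this maximum for all pairs $d\le d'$ in $\Gamma$.

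There are two main cases.

- Every design is aligned with the hypothesis that no mechanism needs more than $k_j$ hits from exposure $j$, for $j=1,\dots,m$. This covers all hypotheses about one exposure.
- A design lying on a curve $d_j=c_jt^{\theta_j}$, with all $\theta_j\ge0$, is aligned with every hypothesis: choose $\alpha$ to maximize $\sum_j\theta_j\alpha_j$. This covers fixed-ratio mixtures and any comparison of two ordered dose vectors.

**Theorem 4.** If $S$ is compatible with $\mathcal H$ on $\Gamma$, then

$$S(d')\ \ge\ S(d)^{r(d,d')}\quad\text{for all } d\le d' \text{ in }\Gamma. \tag{2}$$

If $\Gamma$ is aligned with $\mathcal H$, then (2) is also sufficient for compatibility. If in addition $0<S<1$ and (2) is strict whenever $d\ne d'$, some hit model satisfying $\mathcal H$ reproduces $S$ exactly.

For one exposure, $r(d,d')=(d'/d)^k$, and we obtain the following.

**Corollary 1.** For one exposure, $S$ is compatible with a hit model whose sufficient causes have order at most $k$ if and only if $-\log S(d)/d^k$ is nonincreasing on $\Gamma$. If $0<S<1$, the least such $k$ is the least nonnegative integer that bounds every slope of $\log(-\log S)$ against $\log d$ from above.

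When (2) fails, one wants to know how much the excluded mechanisms matter. In an arbitrary hit model, let $\pi$ be the proportion of individuals with $A_h(\omega)=1$ for some sufficient cause whose composition is outside $\mathcal H$. Let $\Delta(d)$ be the fall in risk at dose $d$ if all such sufficient causes were blocked.

**Theorem 5.** Suppose that a hit model has $0<S<1$ on $\Gamma$. Let $\pi^*$ be the least $y\in[0,1)$ such that

$$(1-y)\left\{\frac{(S(d)-y)_+}{1-y}\right\}^{r(d,d')}\le S(d')\quad\text{for all } d\le d'\text{ in }\Gamma, \tag{3}$$

and let

$$\Delta^*(d')=\max_{d\in\Gamma,\ d\le d'}S(d)^{r(d,d')}-S(d').$$

Then $\pi\ge\pi^*$, and $\Delta\ge\Delta^*$ on $\Gamma$. If $\Gamma$ is aligned with $\mathcal H$, both bounds are sharp. That is, for every $\eta>0$, some hit model reproduces $S$ exactly with $\pi\le\pi^*+\eta$, and some hit model reproduces $S$ exactly with $\Delta\le\Delta^*+\eta$ throughout $\Gamma$.

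Simultaneous confidence intervals for the values of $S$ give lower confidence limits for $\pi$ and $\Delta$. For each pair, one uses the lower limit for $S(d)$ and the upper limit for $S(d')$.

**Example 2.** Suppose that doubling a dose raises the risk from 0.60 to 0.99. A completed sufficient cause stays completed when causes outside its active set are removed. This is the reasoning behind the condition $p_{11}-p_{10}-p_{01}>0$. Here it shows that doubling the dose multiplies the risk by at most $2^k$, which does not exclude even $k=1$.

Condition (2) excludes both $k=1$ and $k=2$, because $0.4^4=0.0256>0.01$. Order 3 reproduces the data exactly. By Theorem 5, at least 31% of the population carry a mechanism needing two or more hits, and at least 11% carry one needing three or more. Blocking all mechanisms that need two or more hits would lower the risk at the higher dose by at least 0.15.

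For the slopes of a surface at one dose, no alignment is needed. If $S$ is differentiable at $d$ and $0<S(d)<1$, let $\beta(d)$ be the gradient of $\log(-\log S)$ with respect to $(\log d_1,\dots,\log d_m)$. Let $P(\mathcal H)$ be the set of real vectors that are bounded above, coordinatewise, by a convex combination of members of $\mathcal H$.

**Theorem 6.** In a hit model satisfying $\mathcal H$, we have $\beta(d)\in P(\mathcal H)$ wherever $\beta(d)$ is defined. Conversely, fix a dose $d$, a number $S_0\in(0,1)$ and an interior point $\beta$ of $P(\mathcal H)$. Then some hit model satisfying $\mathcal H$ has $S(d)=S_0$ and $\beta(d)=\beta$.

## 5. Sufficient Cause Interactions and Coefficients in Dose-Response Models

Throughout this section we assume a hit model. Suppose that on an open set of doses the risk follows the complementary log-log regression

$$\log\{-\log S(d)\}=\beta_0+\beta_1\log d_1+\dots+\beta_m\log d_m .$$

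By Theorem 6, some mechanism needs at least $\sum_{j\ge1}(\beta_j)_+$ hits. If each mechanism is known to need at most one hit from each exposure, then

$$\beta_1+\dots+\beta_m>m-1$$

implies that some mechanism involves all $m$ exposures. The model has no product terms, so the evidence for interaction lies entirely in the main effects.

For one exposure, Corollary 1 gives the least order that is compatible on every design.

- The Weibull model $S=\exp(-cd^\beta)$, with $c,\beta>0$, has constant slope $\beta$. Its least order is $\lceil\beta\rceil$.
- The log-logistic model $S=1/(1+u)$, with $u=cd^\beta$, has slope $\beta u/\{(1+u)\log(1+u)\}$. The supremum is $\beta$, so the least order is again $\lceil\beta\rceil$.
- The log-probit model with a positive coefficient has slope tending to infinity as $d\to0$. No single order is compatible on every design.
- The linear-quadratic model with cell killing has $-\log S=(c_1d+c_2d^2)\exp(-c_3d-c_4d^2)$, with nonnegative coefficients. It is always compatible with order 2, however sharp its downturn.

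**Remark 4.** Birnbaum et al. (1966) showed that a fixed coherent system of independent exponential components has $-\log S(d)/d$ nondecreasing, so that its slope is at least 1. That lower bound can fail under heterogeneity or non-monotonic effects. The upper bound of Corollary 1 holds under both.

## 6. Concluding Remarks

For one exposure acting through a hit model, the largest complementary log-log slope determines exactly how many hits the data force into a single mechanism. Neither monotonicity, homogeneity nor rarity of the outcome is needed. For several exposures, the same inequality restricts which exposures can supply those hits.

Three limitations remain. First, conditional independence and the restriction on intensities in Definition 3 are substantive assumptions when the hits are unobserved. Some such restriction is needed, since one event with an individual dose threshold can produce any increasing curve. The results of Section 3 do not rely on a hit model.

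Second, our converse results allow the number of binary causes to grow. For a fixed set of observed causes, the full table of joint risks may impose restrictions beyond (1).

Third, we have not characterized compatibility on designs that are not aligned, and (2) need not suffice there. Take $\mathcal H=\{(0,0),(1,0),(0,1)\}$, with risks 0.1, 0.1 and 0.5 at the doses $(1,0.1)$, $(0.1,1)$ and $(1,1)$. Condition (2) holds. However, a sufficient cause completed at $(1,1)$ stays completed when hits are removed from an exposure that supplies none of its active components. The third risk therefore cannot exceed the sum of the first two.

## Appendix

**Proof of Theorem 1.**
The left side of (1) is the average of its values for individuals, and $y\mapsto-y\log y$ is concave. It therefore suffices to treat one individual. Let $\mathcal U=\{T:D_T=0\}$. If $\mathcal U$ is empty both sides vanish, so assume that it is not.

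For a vector $y$, write $y^T=\prod_{i\in T}y_i$, with $y^\emptyset=1$. Put

$$z_i=\frac{p_i}{1-p_i},\qquad v_i=a_iz_i,\qquad \rho_i=\frac{v_i}{1+v_i},\qquad L_i=\log(1+v_i)=-\log(1-\rho_i).$$

The probability of the exposure pattern $T$ is $\mu(T)=z^T\prod_i(1-p_i)$, and $S=\mu(\mathcal U)>0$.

Step 1 is a weighted form of the familiar argument of branching on a violated clause (see, for example, Schöning, 1999). Combining a sum bounded by one with Jensen's inequality follows Paturi et al. (1999) and Scheder and Tan (2013). Steps 2 and 3 deal with the unlimited absent causes.

*Step 1.* Let $M(T)$ be the set of inclusion-maximal members of $\{W\in\mathcal U:W\subseteq T\}$. We claim that for every $T$,

$$\sum_{W\in M(T)}a^{T\setminus W}\le1. \tag{4}$$

We use induction on $|T|$. If $T\in\mathcal U$, the sum is 1. Otherwise some sufficient cause, with sets $E$ and $B$, is completed at $T$. Each $W\in M(T)$ is disjoint from $B$ and has $D_W=0$. It must therefore omit some $i\in E$, and then $W\in M(T\setminus\{i\})$. Hence the sum is at most

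$$\sum_{i\in E}a_i\sum_{W\in M(T\setminus\{i\})}a^{(T\setminus\{i\})\setminus W}\le\sum_{i\in E}a_i\le1.$$

If $E=\emptyset$, the same argument shows that $M(T)$ is empty. This covers the case $T=\emptyset\notin\mathcal U$.

*Step 2.* For $W\in\mathcal U$, let $\mathcal R(W)$ consist of the inclusion-minimal nonempty sets $R\subseteq V\setminus W$ with $W\cup R\in\mathcal U$. For $Q\subseteq V\setminus W$, we have $W\in M(W\cup Q)$ exactly when $Q$ contains no member of $\mathcal R(W)$. Call such a set $Q$ free. Multiplying (4) by $\mu(T)$, summing over $T$ and writing $T=W\cup Q$ gives

$$1\ \ge\ \sum_{W\in\mathcal U}\mu(W)\sum_{Q\text{ free}}v^Q .$$

The inner sum is $\prod_{i\notin W}(1+v_i)$ times the probability that $Q$ is free, when each $i\notin W$ enters $Q$ independently with probability $\rho_i$.

Harris's (1960) inequality states that, under a product measure, the probability of an intersection of events closed under taking subsets is at least the product of their probabilities. Applying it to the events $\{R\not\subseteq Q\}$ gives

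$$1\ \ge\ \sum_{W\in\mathcal U}\mu(W)\exp\Big\{\sum_{i\notin W}L_i+\sum_{R\in\mathcal R(W)}\log(1-\rho^R)\Big\}.$$

Divide by $S$ and apply Jensen's inequality with weights $\mu(W)/S$. This yields

$$-S\log S\ \ge\ \sum_iL_i\,\mu\{T:i\notin T,\ T\in\mathcal U\}-C, \tag{5}$$

where

$$C=\sum_{W\in\mathcal U}\mu(W)\sum_{R\in\mathcal R(W)}\{-\log(1-\rho^R)\}.$$

*Step 3.* The function $-\log(1-y)$ is convex and vanishes at 0. Thus, for any $i\in R$,

$$-\log(1-\rho^R)\le\rho^{R\setminus\{i\}}L_i\le v^{R\setminus\{i\}}L_i .$$

Since $R$ is nonempty, it follows that

$$C\le\sum_iL_i\sum_{W\in\mathcal U}\ \sum_{R\in\mathcal R(W):\,i\in R}\mu(W)\,v^{R\setminus\{i\}} .$$

Fix $i$. For each pair $(W,R)$ in this sum, put $T=(W\cup R)\setminus\{i\}$. Then $i\notin T$ and $T\cup\{i\}\in\mathcal U$. The minimality of $R$ gives $W\in M(T)$. Also $\mu(W)v^{R\setminus\{i\}}=\mu(T)a^{T\setminus W}$, and the pair $(T,W)$ determines $(W,R)$. A second use of (4) gives

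$$C\le\sum_iL_i\sum_{T:\ i\notin T,\ T\cup\{i\}\in\mathcal U}\mu(T)\sum_{W\in M(T)}a^{T\setminus W}
\le\sum_iL_i\,\mu\{T:i\notin T,\ T\cup\{i\}\in\mathcal U\}.$$

Finally,

$$\mu\{T:i\notin T,\ T\in\mathcal U\}-\mu\{T:i\notin T,\ T\cup\{i\}\in\mathcal U\}=(1-p_i)\delta_i .$$

Substituting in (5) proves (1).

**Proof of Theorem 2.**
Let $\theta\in[0,\infty)^s$ and $\kappa=\max_h\sum_{i\in E_h}\theta_i$, with $\kappa=0$ for an empty list. We first show that, for any value of $S$,

$$\sum_i\theta_i\lambda_i(1-p_i)\delta_i\le-\kappa S\log S. \tag{6}$$

Let $I=\{i:\theta_i\delta_i>0\}$. If $I$ is empty, (6) is immediate. A cause that lies in no active set has $\delta_i\le0$. Hence each $i\in I$ lies in an active set, and $0<\theta_i\le\kappa$.

Apply Theorem 1 with $a_i=\theta_i/\kappa$ for $i\in I$ and $a_i=0$ otherwise. By concavity of the logarithm,

$$\log\Big(1+\frac{a_ip_i}{1-p_i}\Big)=\log(1-a_i+a_ie^{\lambda_i})\ge a_i\lambda_i .$$

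This proves (6) with the sum restricted to $I$. The omitted terms are nonpositive.

Now let $0<S<1$, so that the list of sufficient causes is nonempty. Let $P$ be the set of vectors bounded above by a convex combination of the indicator vectors of the $E_h$. It is closed and convex. If $\varepsilon\notin P$, some $\theta$ satisfies $\theta\cdot\varepsilon>\sup_{y\in P}\theta\cdot y$. Since this supremum is finite, $\theta\ge0$, and the supremum equals $\kappa$. This contradicts (6), so the required distribution exists.

Parts (i) and (ii) follow by taking the expectations of $|E_h|$ and $|E_h\cap J|$ under this distribution.

**Proof of Theorem 3.**
If $S[\lambda]=0$ there is nothing to prove. Otherwise $S$ is positive at all positive intensities. Put $\theta_i=\log(\lambda_i'/\lambda_i)$, so that $\kappa\le\log r$. For $0\le t\le1$, let $H(t)$ be the value of $-\log S$ at the intensities $\lambda_i(t)=\lambda_ie^{\theta_it}$. Since $\partial S/\partial p_i=-\delta_i$, inequality (6) at these intensities gives

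$$H'(t)=S^{-1}\sum_i\theta_i\lambda_i(t)(1-p_i)\delta_i\le\kappa H(t).$$

Thus $e^{-\kappa t}H(t)$ is nonincreasing, and $H(1)\le rH(0)$.

**Proof of Theorem 4.**
*Necessity.* Consider a hit model satisfying $\mathcal H$. Let $d\le d'$ and $r=r(d,d')\ge1$. By Definition 3, passing from $d$ to $d'$ multiplies the intensity of cause $i$ by a factor between 1 and $d'_{e(i)}/d_{e(i)}$. Theorem 3, applied to the single individual $\omega$, gives $S_\omega(d')\ge S_\omega(d)^r$. Averaging over $\omega$ and using the convexity of $y^r$ gives (2). The inequality is preserved under limits.

*Sufficiency.* Let $\alpha$ be as in Definition 5. Write $d^\alpha=\prod_jd_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Condition (2) says that $c(d)=-\log S(d)/d^\alpha\in[0,\infty]$ is nonincreasing on $\Gamma$. By truncating $c$ at a large constant and passing to the limit, we may assume that $c$ is finite. For sufficiently large $K$, the function

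$$\tilde c(y)=\max_{d\in\Gamma}\ c(d)\Big\{1-K\sum_j(y_j-d_j)_+\Big\}_+$$

agrees with $c$ on $\Gamma$. It is bounded, continuous and nonincreasing on $[0,\infty)^m$.

We use randomly chosen conjunctions, a device familiar from Talagrand (1996). Give each exposure $j$ a set of $n^2$ causes, each with intensity $d_j/n$. Let $N_j(T)$ count the causes of exposure $j$ in $T$. Consider all ordered lists $\tau$ consisting of $\alpha_1$ causes of exposure 1, then $\alpha_2$ causes of exposure 2, and so on, with repetition allowed. Exactly $N(T)^\alpha$ of these lists have all their entries in $T$, where $0^0=1$.

An individual is a family $(\xi_\tau)$ of independent standard exponential variables. Set $D_T=1$ if some list $\tau$ with all entries in $T$ satisfies

$$\xi_\tau<n^{-|\alpha|}\,\tilde c\{N(T)/n\}. \tag{7}$$

For each pair $(\tau,T)$ with the entries of $\tau$ in $T$, form a sufficient cause as follows. Its set $E$ consists of the entries of $\tau$, its set $B$ is $V\setminus T$, and $A$ is the indicator of (7). If this sufficient cause is completed at $T'$, then $E\subseteq T'\subseteq T$. Because $\tilde c$ is nonincreasing, (7) also holds at $T'$, so $D_{T'}=1$. Conversely, if $D_T=1$, one of these sufficient causes is completed at $T$. We therefore have a representation. Its compositions are at most $\alpha$, so they lie in $\mathcal H$.

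By independence of the $\xi_\tau$,

$$pr(D_T=0)=\exp\big[-\{N(T)/n\}^\alpha\,\tilde c\{N(T)/n\}\big].$$

At dose $d$, the count $N_j$ is binomial with parameters $n^2$ and $1-e^{-d_j/n}$. Hence $N/n\to d$ in probability. By bounded convergence, the survival probability tends to $\exp\{-d^\alpha c(d)\}=S(d)$.

*Exact reproduction.* The survival vectors of hit models satisfying $\mathcal H$ form a convex set, since two populations can be pooled using the disjoint union of their causes. We have shown that the closure of this set is described by (2). A convex subset of a Euclidean space has the same interior as its closure (Rockafellar, 1970, Theorem 6.3). Under the strict inequalities, $S$ lies in that interior and so is attained.

**Proof of Theorem 5.**
*Validity.* The number $\pi^*$ exists because (3) is continuous in $y$ and holds at $y=\max_\Gamma S$. If $\pi=1$, the first bound is trivial. Otherwise let $S_0$ be the survival probability among the individuals not counted in $\pi$. Then

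$$S_0(d)\ge\frac{(S(d)-\pi)_+}{1-\pi},\qquad S(d')\ge(1-\pi)S_0(d').$$

Since $S_0$ satisfies (2), condition (3) holds at $y=\pi$.

Next let $S^b=S+\Delta$ be the survival probability after blocking. It satisfies (2), and $S^b\ge S$. Thus $S^b(d')\ge S(d)^{r(d,d')}$ for $d\le d'$, which is the second bound.

*Sharpness.* We use two observations.

(a) Every vector in $(0,1)^\Gamma$ is reproduced exactly by some hit model. To see this, apply Theorem 4 to the hypothesis $\{0,\dots,k\}^m$, with $k$ large enough to make (2) strict for distinct doses.

(b) For $f:\Gamma\to[0,1]$, put $\bar f(d')=\max_{d\le d'}f(d)^{r(d,d')}$. Then $\bar f\ge f$. Moreover $\bar f$ satisfies (2), because alignment gives $r(d,d')r(d',d'')=r(d,d'')$ for $d\le d'\le d''$.

For the first bound, take $f=(S-\pi^*)_+/(1-\pi^*)$. From (3) and $\bar f\ge f$ we obtain

$$(1-\pi^*)\bar f\le S,\qquad(1-\pi^*)(1-\bar f)\le1-S.$$

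Since $0<S<1$, both inequalities become strict when $\pi^*$ is replaced by any $y\in(\pi^*,1)$. By (b) and Theorem 4, they stay strict when $\bar f$ is replaced by the survival vector $S_0$ of a suitable model satisfying $\mathcal H$. Then

$$S_1=\{S-(1-y)S_0\}/y$$

lies in $(0,1)^\Gamma$, and by (a) some hit model reproduces it. Pooling the two populations in proportions $1-y$ and $y$ reproduces $S$ with $\pi\le y$.

For the second bound, note that $\bar S=S+\Delta^*$ lies in $(0,1)^\Gamma$. For $0<\gamma<1$, the vector $\bar S^{\gamma}$ satisfies (2) and strictly exceeds $S$. Taking $\gamma$ near 1 and using Theorem 4, we obtain a model satisfying $\mathcal H$ whose survival vector obeys $S<S_0\le\bar S+\eta$.

By (a), a second model reproduces $S/S_0$. Take the product of the two populations, with disjoint sets of causes, and combine their lists of sufficient causes. The resulting survival vector is $S$. Blocking leaves the first list intact, so survival after blocking is at most $S_0$. Hence $\Delta\le\Delta^*+\eta$.

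**Proof of Theorem 6.**
For $\theta\ge0$, apply (2) with $d_j'=d_je^{\theta_jt}$ and let $t\downarrow0$. This gives $\theta\cdot\beta(d)\le\max_{\alpha\in\mathcal H}\theta\cdot\alpha$. The separation argument in the proof of Theorem 2 then shows that $\beta(d)\in P(\mathcal H)$.

For the converse, consider models satisfying $\mathcal H$ whose intensities are proportional to dose and do not depend on $\omega$. Let $\mathcal K$ be the set of pairs $(S,g)$ that they attain at $d$, where $g_j=-d_j\,\partial S/\partial d_j$. Pooling shows that $\mathcal K$ is convex.

Fix $H>0$ and $\alpha\in\mathcal H$ with $\alpha\ne0$. Take $N$ disjoint active sets of composition $\alpha$, with $A_h=1$ and $B_h=\emptyset$. Let every cause have intensity $\lambda$ at $d$, and put $p=1-e^{-\lambda}$ and $N=\lfloor H/p^{|\alpha|}\rfloor$. As $\lambda\to0$,

$$S=(1-p^{|\alpha|})^N\to e^{-H},\qquad g_j=N(1-p^{|\alpha|})^{N-1}\alpha_jp^{|\alpha|-1}\lambda e^{-\lambda}\to He^{-H}\alpha_j .$$

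For $\alpha=0$, a constant risk gives the corresponding pair $(e^{-H},0)$.

Next take an odd number $n$ of causes of exposure $j$, each with probability $1/2$ at $d$. Let $D=1$ when fewer than half are present. This response has a representation with empty active sets. It has $S=1/2$ and

$$g_j=-(\log2)\,n\binom{n-1}{(n-1)/2}2^{-n}\to-\infty,$$

while the other coordinates of $g$ vanish. Pooling a vanishing proportion of such individuals with any other model lowers $g_j$ by any prescribed amount in the limit, and changes nothing else.

The closure of $\mathcal K$ therefore contains $(e^{-H},He^{-H}y)$ for all $H>0$ and $y\in P(\mathcal H)$. The map from $(H,y)$ to this pair is a homeomorphism of $(0,\infty)\times\mathbb R^m$ onto $(0,1)\times\mathbb R^m$. So the pair with $H=-\log S_0$ and $y=\beta$ is interior to the closure of $\mathcal K$. By convexity it belongs to $\mathcal K$.
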